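\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Acc}{Acc}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Penalized solutions of concave generalized games:\\ a sharp condition and a construction of smooth penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reulke, Touati and El-Azouzi solve concave games with possibly infeasible individual constraints by taking limits of equilibria of penalized games. They compare these limits with lexicographic equilibria, in which each player first minimizes her penalty and then maximizes her utility. We sharpen this comparison for finite-dimensional strategies, assuming that the penalty minimizers have closed graphs. One local condition ensures that a limit is a lexicographic equilibrium. If the coupled constraint correspondences are lower semi-continuous on their domains, no weaker condition on the minimizers does so for all utilities. Among differentiable penalties with given minimizers and zero gradient at them, we determine the largest possible set of limits and construct a $C^\infty$ penalty attaining it. In the interior of the coupled constraint, a single such penalty works for a residual set of the utilities that have continuous gradients in the own strategy. For scalar strategies, a single one works for all utilities and all sequences of penalty parameters, at interior profiles where no player is satiated.
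\end{abstract}

\section{Introduction}
In a generalized game \cite{Deb52,Ros65}, the feasible strategies of a player depend on the choices of the others. Penalty methods move all or some of these constraints into the utilities \cite{FK10,FL11}. Their limit points may be infeasible, and Kanzow and Steck \cite{KS16} analyze such points through an auxiliary game of minimizing the violation. Reulke, Touati and El-Azouzi \cite{RTE26} take the limit points as a solution concept, the \emph{$\psi$-penalized solution}. For scalar strategies, their main result (Theorem~2 there) says that such a solution maximizes each player's utility over the minimizers of her penalty. It requires two semi-continuity assumptions and strict convexity of the penalty outside the feasible set. Their converse (Theorem~3 there) rests on exact penalization, and they ask for conditions giving a converse without exactness or with differentiable penalties.

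Earlier work does not settle this question, as far as we know. The equivalences of Ba and Pang \cite{BP22} concern exact penalties. A common smooth convex penalty for a shared constraint leads to variational equilibria (see, e.g., \cite{TLB26}), and Nabetani, Tseng and Fukushima \cite{NTF11} reach the other equilibria through a whole parametrized family of problems. Bueno, Haeser and Rojas \cite{BHR19} found a related obstruction: an equilibrium need not be a limit of approximate KKT points. For the Nash demand game, it is known that suitable smoothings support other divisions than the Nash solution \cite{DT20,Rac25}.

We treat both directions for strategies of any finite dimension, assuming that the penalty minimizers have closed graphs. Theorem~\ref{th:secure} obtains the conclusion of \cite[Theorem~2]{RTE26} from one weaker local condition on the minimizers. Theorem~\ref{th:sharp} shows that this condition is necessary if the conclusion is to hold for all utilities and all penalties with these minimizers, provided the coupled constraint correspondence is lower semi-continuous on its domain. For the converse we consider \emph{soft} penalties, which are differentiable with zero gradient at their minimizers. Theorem~\ref{th:main} identifies exactly the profiles that soft penalties with given minimizers can produce, and obtains them all from one $C^\infty$ penalty. In the interior of the coupled constraint, this penalty can be chosen before the utilities. It then works for a residual set of utilities with continuous own gradients (Theorem~\ref{th:generic}) or, for scalar strategies, for all utilities at profiles where no player is satiated (Theorem~\ref{th:scalar}).

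These converses complement the one for exact penalties in \cite{RTE26}. They concern penalties that we construct, and they can fail for a prescribed penalty such as the quadratic one. The idea of producing irregular limit behaviour by smooth convex interpolation is taken from Bolte and Pauwels \cite{BoP22}, who interpolate planar level sets. Our construction is different and prescribes partial gradients.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} contains the theorems. Section~\ref{sec:example} gives a closed-form penalty for Divide-the-Dollar, and Section~\ref{sec:relation} draws consequences for generalized Nash equilibria. Table~\ref{tab:notation} collects the notation.

\section{Model and Concept}\label{sec:model}
We use the model of \cite{RTE26}, with vector strategies. There are $N\ge2$ players. Player $i$ chooses from a compact convex set $\A_i\subset\R^{d_i}$, which we may assume to have nonempty interior, and $\A=\prod_i\A_i\subset\R^d$. A \emph{utility profile} $u$ consists of continuous functions $u_i:\A\to\R$, with $u_i$ concave in $a_i$. The coupled constraint is a nonempty compact convex set $\LL\subseteq\A$. We put
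\[
L_i(y)=\{b\mid (b,y)\in\LL\},\qquad D_i=\{y\in\A_{-i}\mid L_i(y)\ne\emptyset\}.
\]
The individual constraints $C_i(y)\subseteq L_i(y)$ may be empty. A \emph{generalized Nash equilibrium} (GNE) is a profile $a$ in which each $a_i$ maximizes $u_i(\cdot,a_{-i})$ over $C_i(a_{-i})$. We abbreviate lower semi-continuous to l.s.c.

\subsection{$\psi$-penalized game and solution}
A \emph{penalty} $\psi$ consists of continuous functions $\psi_i:\A\to[0,\infty)$, with $\psi_i$ convex in $a_i$, such that
\begin{equation}\label{eq:zero}
\psi_i(a)=0\iff a_i\in\overline{C_i(a_{-i})}.
\end{equation}
For $\rho>0$, let $E_\rho(\psi,u)$ be the set of $a\in\LL$ in which each $a_i$ maximizes $(u_i-\rho\psi_i)(\cdot,a_{-i})$ over $L_i(a_{-i})$. This set is nonempty by Rosen's theorem \cite[Theorem~1]{Ros65}: a game whose payoffs are continuous, and concave in the own strategy, has an equilibrium under any nonempty compact convex coupled constraint. Fix positive numbers $\rho_n\to\infty$.

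\begin{definition}[\cite{RTE26}]
A \emph{$\psi$-penalized solution} is a limit of profiles $a^k\in E_{\rho_{n_k}}(\psi,u)$ with $n_k\to\infty$. We write $P(\psi,u)$ for the set of these limits.
\end{definition}

The set $P(\psi,u)$ is closed, and it is nonempty by compactness. For $y\in D_i$ let
\[
M_i(y)=\argmin_{b\in L_i(y)}\psi_i(b,y),\qquad
\Gamma_i=\{a\in\LL\mid a_i\in M_i(a_{-i})\},\qquad \Gamma=\bigcap_i\Gamma_i .
\]
The set $M_i(y)$ is nonempty, compact and convex, and it equals $\overline{C_i(y)}$ when $C_i(y)\neq\emptyset$. We call $a^*\in\LL$ a \emph{lexicographic equilibrium} if, for every $i$, the strategy $a_i^*$ solves
\begin{equation}\label{eq:lex}
\max_{b}\ u_i(b,a^*_{-i})\quad\text{s.t. } b\in M_i(a^*_{-i}).
\end{equation}
This is problem~(3) of \cite{RTE26}.

\subsection{Soft penalties and accessible profiles}
Two penalties are \emph{equivalent} if they have the same correspondences $M_i$. They then define the same problem~\eqref{eq:lex}. If $C_i(y)\ne\emptyset$ for all $i$ and all $y\in D_i$, any two penalties are equivalent.

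\begin{definition}
A penalty $\psi$ is \emph{differentiable} if each $\psi_i$ is differentiable in $a_i$. It is \emph{soft} if, in addition, the partial gradient $\nabla_i\psi_i$ vanishes on $\Gamma_i$ for each $i$. A \emph{smooth version} of a penalty $\psi$ is a soft penalty equivalent to $\psi$ whose components extend to $C^\infty$ functions on $\R^d$.
\end{definition}

For a differentiable penalty, $\nabla_i\psi_i$ vanishes automatically on $\Gamma_i\cap\inte\LL$. Softness is therefore a restriction only on the boundary of $\LL$.

For $a\in\LL$ define
\begin{align*}
\partial_iu_i(a)&=\{p\mid u_i(b,a_{-i})-u_i(a)\le\ip{p}{b-a_i}\text{ for all }b\in L_i(a_{-i})\},\\
\Pi_i(a)&=\begin{cases}\{0\}&\text{if }a\in\Gamma_i,\\
\{p\mid \ip{p}{a_i-b}>0\text{ for all }b\in M_i(a_{-i})\}&\text{otherwise,}\end{cases}
\end{align*}
and let $\Pi(a)=\prod_i\Pi_i(a)$. Player $i$ is \emph{satiated} at $a$ if $0\in\partial_iu_i(a)$.

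\begin{definition}
Let $\Omega(u)$ be the set of $a\in\LL$ such that $\partial_iu_i(a)\cap\Pi_i(a)\neq\emptyset$ for all $i$. The \emph{accessible} profiles are the elements of
\[
\Acc(u)=\Gamma\cap\overline{\Omega(u)}.
\]
\end{definition}

At a profile in $\Omega(u)$, each player either is satiated at a penalty minimizer or has gone beyond her minimizers in a profitable direction. The set $\Acc(u)$ does not involve $(\rho_n)$, and it depends on $\psi$ only through the $M_i$.

\section{Main Results}\label{sec:main}
Section~\ref{sec:forward} gives the condition under which penalized solutions solve problem~\eqref{eq:lex}. Section~\ref{sec:obstruction} shows that soft penalties reach only accessible profiles. Section~\ref{sec:smooth} proves that both results are sharp, and Section~\ref{sec:universal} constructs penalties that do not depend on the utilities.

\subsection{When penalized solutions solve problem~\eqref{eq:lex}}\label{sec:forward}
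We start with a variant of \cite[Lemma~1]{RTE26}.

\begin{lemma}\label{lem:closed}
If $L_i$ is l.s.c.\ on $D_i$, then $\Gamma_i$ is closed. If $\Gamma_i$ is closed, then $P(\psi,u)\subseteq\Gamma_i$.
\end{lemma}
\begin{proof}
Let $a^k\in\Gamma_i$ tend to $a$. Every $b\in L_i(a_{-i})$ is a limit of points $b^k\in L_i(a^k_{-i})$, and $\psi_i(a^k)\le\psi_i(b^k,a^k_{-i})$. Passing to the limit gives $a\in\Gamma_i$.

For the second claim, let $a^k\in E_{\rho_{n_k}}(\psi,u)$ tend to $a^*$, and pick $b^k\in M_i(a^k_{-i})$. Along a subsequence, $b^k\to b\in M_i(a^*_{-i})$. The equilibrium property gives
\[
\psi_i(a^k)-\psi_i(b^k,a^k_{-i})\le 2\max|u_i|/\rho_{n_k}.
\]
Hence $\psi_i(a^*)\le\psi_i(b,a^*_{-i})$, so $a^*\in\Gamma_i$.
\end{proof}

Let $h_i(p,y)=\max_{b\in M_i(y)}\ip{p}{b}$. Player $i$ is \emph{secure} at $a^*\in\Gamma_i$ if, for every $p\in\R^{d_i}$,
\begin{equation}\label{eq:secure}
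h_i(p,a^*_{-i})>\ip{p}{a_i^*}\quad\Longrightarrow\quad
\liminf_{D_i\ni y\to a^*_{-i}}h_i(p,y)>\ip{p}{a_i^*}.
\end{equation}
Thus some fixed part of any linear gain must survive small changes by the opponents. The condition is in the spirit of better-reply security \cite{Ren99} and of cone continuity \cite{AMRS16}.

\begin{theorem}\label{th:secure}
Let $\Gamma_i$ be closed and $a^*\in P(\psi,u)$. If player $i$ is secure at $a^*$, then $a_i^*$ solves problem~\eqref{eq:lex}.
\end{theorem}
\begin{proof}
Write $M=M_i(a^*_{-i})$. By Lemma~\ref{lem:closed}, $a_i^*\in M$. Let $a^k\in E_{\rho_{n_k}}(\psi,u)$ tend to $a^*$. By Blaschke's selection theorem we may assume that $M_i(a^k_{-i})$ converges in Hausdorff distance to a nonempty compact convex set $K$. Since $\Gamma_i$ is closed, $K\subseteq M$.

By convexity, the penalty is at most $\psi_i(a^k)$ on the segment from $a_i^k$ to any point of $M_i(a^k_{-i})$. As $a^k$ is an equilibrium, the utility is at most $u_i(a^k)$ on this segment. In the limit,
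\[
u_i\big(a_i^*+t(b-a_i^*),a^*_{-i}\big)\le u_i(a^*)\qquad(b\in K,\ 0\le t\le1).
\]
Consider the convex set $Q=\{a_i^*+t(b-a_i^*)\mid b\in K,\ t\ge0\}$. By concavity, $u_i(\cdot,a^*_{-i})\le u_i(a^*)$ on all of $Q\cap\A_i$.

Suppose that some $b^*\in M$ lies outside $\overline Q$. Separation gives $p$ with
\[
\ip{p}{b^*}>\ip{p}{a_i^*}\ge\max_{b\in K}\ip{p}{b}=\lim_k h_i(p,a^k_{-i}),
\]
which contradicts~\eqref{eq:secure}. So $M\subseteq\overline Q$. Also $Q$ lies in the affine hull of $M$, so the two sets have the same affine hull. Their relative interiors therefore satisfy $\ri M\subseteq\ri\overline Q=\ri Q$. Thus $u_i(\cdot,a^*_{-i})\le u_i(a^*)$ on $\ri M$, and on $M$ by continuity.
\end{proof}

\begin{remark}
Theorem~2 of \cite{RTE26} assumes that (i) $L_i$ is l.s.c., (ii) at each point, $C_i$ is l.s.c.\ or a singleton, and (iii) $\psi_i(\cdot,y)$ is strictly convex on $L_i(y)\setminus C_i(y)$. It follows from Theorem~\ref{th:secure}. Indeed, (i) makes $\Gamma_i$ closed. If $C_i(a^*_{-i})$ is empty or a singleton, then $M_i(a^*_{-i})=\{a_i^*\}$ and \eqref{eq:secure} is vacuous. Otherwise $C_i$ is nonempty and l.s.c.\ at $a^*_{-i}$, which gives~\eqref{eq:secure}.

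Security is strictly weaker. On $\LL=[0,2]\times[0,1]$, let $\psi_1=a_2(a_1-1)_+$, so that $C_1(0)=[0,2]$ and $C_1(y)=[0,1]$ for $y>0$. Both (ii) and (iii) fail, yet player~1 is secure at $(a_1,0)$ for every $a_1\in[0,1)\cup\{2\}$.
\end{remark}

\subsection{Solutions of problem~\eqref{eq:lex} that no soft penalty reaches}\label{sec:obstruction}
The remaining results use the hypothesis
\begin{equation}\tag{H}\label{eq:H}
\Gamma_1,\dots,\Gamma_N\text{ are closed.}
\end{equation}
By Lemma~\ref{lem:closed}, it holds whenever assumption (i) holds for all players.

\begin{lemma}\label{lem:upper}
Let $\psi$ be differentiable.
\begin{itemize}
\item[(a)] A profile $a\in\LL$ lies in $E_\rho(\psi,u)$ if and only if $\rho\nabla_i\psi_i(a)\in\partial_iu_i(a)$ for all $i$.
\item[(b)] Under \eqref{eq:H}, $P(\psi,u)\cap\inte\LL\subseteq\Acc(u)$. If $\psi$ is also soft, then $P(\psi,u)\subseteq\Acc(u)$.
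\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $a\in E_\rho(\psi,u)$, $b\in L_i(a_{-i})$ and $b_t=a_i+t(b-a_i)$ with $0<t\le1$. Then
\[
t\big(u_i(b,a_{-i})-u_i(a)\big)\le u_i(b_t,a_{-i})-u_i(a)\le\rho\big(\psi_i(b_t,a_{-i})-\psi_i(a)\big).
\]
Divide by $t$ and let $t\to0$. The converse follows from the gradient inequality
\[
\ip{\nabla_i\psi_i(a)}{b-a_i}\le\psi_i(b,a_{-i})-\psi_i(a).
\]
(b) If $a\in\LL\setminus\Gamma_i$, the right side of the last inequality is negative for $b\in M_i(a_{-i})$. Hence $\rho\nabla_i\psi_i(a)\in\Pi_i(a)$. If $a\in\Gamma_i$, the same inclusion holds when $a\in\inte\LL$ or $\psi$ is soft. By (a), the equilibria in question lie in $\Omega(u)$. Their limits lie in $\Gamma$ by Lemma~\ref{lem:closed}.
\end{proof}

In particular, for a soft penalty a profile in $\Gamma$ belongs to $E_\rho(\psi,u)$ only if every player is satiated there. Apart from this case, soft penalization is never exact.

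The lemma explains the counterexample in \cite[Section~3.2]{RTE26}. There, strategies are nonnegative and, near the GNE $(0,0)$, marginal utilities are positive, $M_1(a_2)=\{a_2\}$ and $M_2(a_1)=[a_1,3a_1]$. A nearby point of $\Omega(u)$ would satisfy $a_1>a_2>3a_1$, which is impossible. So every soft penalty misses $(0,0)$.

The obstruction also occurs in the interior. Take $\LL=\A=[-1,1]^2$, $C_1(a_2)=\{a_2\}$, $C_2(a_1)=\{a_1\}$ and $u_i=a_i$. Every diagonal point is a GNE, but an interior point of $\Omega(u)$ would satisfy $a_1>a_2>a_1$. Hence no differentiable penalty has an interior penalized solution.

\subsection{Sufficient conditions and smooth penalization}\label{sec:smooth}
We now show that accessibility is the only obstruction. Call $f:\R^d\to[0,\infty)$ an \emph{$i$-block} if it is $C^\infty$, convex in $a_i$, and zero on a neighborhood of $\Gamma_i$. Let $\|f\|_k$ be the sum, over all partial derivatives of order at most $k$, of their supremum norms on $\{x\mid\dist(x,\A)\le k\}$.

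Lemma~\ref{lem:blocks} in the Appendix provides functions $\mu_i(a_{-i})$ and $i$-blocks $\beta_{i,k}$ with the following property. For any $i$-blocks $\gamma_{i,k}$ and numbers $R_k>0$ with $\|\beta_{i,k}+\gamma_{i,k}\|_k\le2^{-k}R_k$, the formula
\begin{equation}\label{eq:series}
\varphi_i=\mu_i+\sum_{k\ge1}\frac{\beta_{i,k}+\gamma_{i,k}}{R_k}
\end{equation}
defines a smooth version of $\psi$ and may be differentiated term by term. In particular, smooth versions exist, so $\Acc(u)\neq\emptyset$ by Lemma~\ref{lem:upper}.

\begin{lemma}\label{lem:interp}
Assume \eqref{eq:H}. For each $k\ge1$, let $T_k$ be a set of pairs $(a,p)$ with $a\in\LL$ and $p\in\Pi(a)$, such that $\inf_{(a,p)\in T_k}\dist(a,\Gamma)=0$. Then there are a smooth version $\varphi$ of $\psi$, indices $n_1<n_2<\cdots$ and pairs $(a^k,p^k)\in T_k$ such that
\[
\rho_{n_k}\nabla_i\varphi_i(a^k)=p_i^k\qquad\text{for all $i$ and $k$.}
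\]
\end{lemma}
\begin{proof}
At stage $k$ we choose a pair $(a^k,p^k)$, radii $\eta_{i,k}>0$, families of $i$-blocks $\theta^q_{i,k}$ indexed by $|q-p_i^k|\le\eta_{i,k}$, and a number $R_k=\rho_{n_k}$. Each family will vanish on a common neighborhood of $\Gamma_i$.

Suppose the earlier stages are complete. All $\beta_{i,l}$ with $l\le k$ and all $\theta^q_{i,l}$ with $l<k$ vanish on one open neighborhood of the compact set $\Gamma$. Choose $(a^k,p^k)\in T_k$ with $a^k$ in this neighborhood. If $a^k\notin\Gamma_i$, take $\eta_{i,k}$ and $\theta^q_{i,k}$ from Lemma~\ref{lem:blocks}(a), so that $\nabla_i\theta^q_{i,k}(a^k)=q$. If $a^k\in\Gamma_i$, put $\eta_{i,k}=1$ and $\theta^q_{i,k}=0$. Then choose $n_k$, larger than the earlier indices, so that for all $i$ and all admissible $q$,
\begin{equation}\label{eq:small}
\frac{\|\beta_{i,k}+\theta^q_{i,k}\|_k}{R_k}\le2^{-k}\min\Big\{1,\frac{\eta_{i,1}}{R_1},\dots,\frac{\eta_{i,k-1}}{R_{k-1}}\Big\}.
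\end{equation}

Later blocks may change the gradient at $a^k$. We compensate for this through the parameters $q$. Fix $i$, let $X$ be the product over $k$ of the closed balls $\{q\mid|q-p_i^k|\le\eta_{i,k}\}$, and define
\[
F(q_1,q_2,\dots)_k=p_i^k-R_k\sum_{l>k}\frac{\nabla_i(\beta_{i,l}+\theta^{q_l}_{i,l})(a^k)}{R_l}.
\]
By \eqref{eq:small}, the $l$-th term, multiplied by $R_k$, has norm at most $2^{-l}\eta_{i,k}$. Hence $F$ maps $X$ into itself and is continuous in the product topology. Since $X$ is compact and convex, the Schauder--Tychonoff theorem gives a fixed point $(q_k)$.

Do this for every player, and define $\varphi$ by \eqref{eq:series} with $\gamma_{i,k}=\theta^{q_k}_{i,k}$. If $a^k\in\Gamma_i$, then $\nabla_i\varphi_i(a^k)=0=p_i^k$. Otherwise, the choice of $a^k$ and the fixed point equation give
\[
R_k\nabla_i\varphi_i(a^k)=q_k+R_k\sum_{l>k}\frac{\nabla_i(\beta_{i,l}+\theta^{q_l}_{i,l})(a^k)}{R_l}=p_i^k.\qedhere
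\]
\end{proof}

\begin{theorem}\label{th:main}
Assume \eqref{eq:H}, and let $\mathcal U_0$ be a nonempty countable set of utility profiles. There is a smooth version $\varphi$ of $\psi$, depending on $\mathcal U_0$ and $(\rho_n)$, such that
\[
P(\varphi,u)=\Acc(u)\qquad\text{for all }u\in\mathcal U_0.
\]
In particular, a profile is a penalized solution for some soft penalty equivalent to $\psi$ if and only if it is accessible.
\end{theorem}
\begin{proof}
For each $u\in\mathcal U_0$, fix a countable dense subset of $\Acc(u)$. Let $(u^k,z^k)_{k\geq1}$ list infinitely often each pair $(u,z)$ with $z$ in this subset. The sets
\[
T_k=\big\{(a,p)\mid a\in\LL,\ |a-z^k|<1/k,\ p_i\in\partial_iu_i^k(a)\cap\Pi_i(a)\text{ for all }i\big\}
\]
satisfy the hypothesis of Lemma~\ref{lem:interp}, because $z^k\in\Acc(u^k)$. For the resulting $\varphi$, Lemma~\ref{lem:upper}(a) gives $a^k\in E_{\rho_{n_k}}(\varphi,u^k)$. Hence the closed set $P(\varphi,u)$ contains the chosen dense subset, and so contains $\Acc(u)$. The reverse inclusion, for $\varphi$ and for any other equivalent soft penalty, is Lemma~\ref{lem:upper}(b).
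\end{proof}

\begin{corollary}
Assume \eqref{eq:H} and that every player is secure at every point of $\Gamma$. Fix $u$. Some soft penalty equivalent to $\psi$ has exactly the lexicographic equilibria as its penalized solutions if and only if every lexicographic equilibrium is accessible. The penalty can then be taken $C^\infty$.
\end{corollary}
\begin{proof}
Necessity is Lemma~\ref{lem:upper}(b). For sufficiency, take $\varphi$ from Theorem~\ref{th:main} and apply Theorem~\ref{th:secure} to it.
\end{proof}

The same construction shows that security cannot be replaced by a weaker condition on the minimizers.

\begin{theorem}\label{th:sharp}
Assume \eqref{eq:H}, let $L_i$ be l.s.c.\ on $D_i$, and suppose that player $i$ is not secure at $a^*\in\Gamma$. Then there are a smooth version $\varphi$ of $\psi$ and $C^\infty$ utilities $u$, each linear in the own strategy, such that $a^*\in P(\varphi,u)$ but $a_i^*$ does not solve problem~\eqref{eq:lex}.
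\end{theorem}
\begin{proof}
There are a vector $p$, a point $b^*\in M_i(a^*_{-i})$ and a sequence $y^m\to a^*_{-i}$ in $D_i$ with
\[
\ip{p}{b^*}>\ip{p}{a_i^*}\ge\lim_mh_i(p,y^m).
\]
For each $k$, the point $a_i^*+(b^*-a_i^*)/k$ is a limit of points of $L_i(y^m)$. Taking $m$ large for each $k$, we obtain profiles $a^k\in\LL$ tending to $a^*$ with
\[
\ip{p}{a_i^k}>h_i(p,a^k_{-i}),\qquad t_k:=\ip{p}{a_i^k-a_i^*}>0.
\]
Thus $p\in\Pi_i(a^k)$. Passing to a subsequence, we may assume that $t_k$ decreases strictly to $0$.

For $j\neq i$, let $e_j^k$ be $a_j^k$ minus its projection onto $M_j(a^k_{-j})$. Every positive multiple of $e_j^k$ lies in $\Pi_j(a^k)$. Take smooth bumps $\chi_k$ on $\R$ with disjoint compact supports and $\chi_k(t_k)=1$. If $\varepsilon_k>0$ decreases fast enough, the functions $q_j=\sum_k\varepsilon_k\chi_ke_j^k$ are $C^\infty$. Put
\[
u_i(a)=\ip{p}{a_i},\qquad u_j(a)=\big\langle q_j(\ip{p}{a_i-a_i^*}),a_j\big\rangle\quad(j\ne i).
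\]
Then $a^k\in\Omega(u)$ for all $k$, so $a^*$ is accessible and Theorem~\ref{th:main} supplies $\varphi$. Player $i$ strictly prefers $b^*$ to $a_i^*$.
\end{proof}

\subsection{Penalties that do not depend on the utilities}\label{sec:universal}
Let $\mathcal U^1$ be the set of utility profiles for which $g_u=(\nabla_iu_i)_i$ exists and is continuous on $\A$. With the norm $\|u\|=\max_i(\sup|u_i|+\sup|\nabla_iu_i|)$, it is a complete separable metric space. A subset is \emph{residual} if it contains a countable intersection of dense open sets.

Let $\mathcal K(a^*)$ be the set of limits of vectors $p^m\in\Pi(a^m)$, where $a^m\to a^*$ in $\LL$. This cone does not depend on $u$.

\begin{theorem}\label{th:generic}
Assume \eqref{eq:H}. There are a smooth version $\varphi$ of $\psi$, depending on $(\rho_n)$, and a residual set $\mathcal R\subseteq\mathcal U^1$ such that, for all $u\in\mathcal R$ and $a^*\in\Gamma\cap\inte\LL$,
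\[
a^*\in P(\varphi,u)\iff a^*\in\Acc(u)\iff g_u(a^*)\in\mathcal K(a^*).
\]
\end{theorem}
\begin{proof}
The implications from left to right hold for every $u\in\mathcal U^1$, by Lemma~\ref{lem:upper} and continuity of $g_u$. We close the cycle by a category argument in the tradition of Fort \cite{For50}.

\emph{Step 1: the penalty.} Let $W$ and $V$ range over countable bases of open sets of $\mathcal U^1$ and $\inte\LL$. Put
\[
T(W,V)=\{(a,g_u(a))\mid a\in V,\ u\in W,\ g_u(a)\in\Pi(a)\}.
\]
Call $(W,V)$ \emph{active} if $T(W,V)$ contains pairs with $\dist(a,\Gamma)$ arbitrarily small. Obtain $\varphi$ from Lemma~\ref{lem:interp}, listing the set $T(W,V)$ of each active pair infinitely often. If no pair is active, take any smooth version.

Let $G_{V,m}$ be the interior of
\[
\{u\in\mathcal U^1\mid E_{\rho_n}(\varphi,u)\cap V\ne\emptyset\text{ for some }n\ge m\}.
\]
The boundary of an open set is closed and nowhere dense. So the set $\mathcal R$ of profiles lying on the boundary of no $G_{V,m}$ is residual.

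\emph{Step 2: if $(W,V)$ is active, then $W$ meets $G_{V,m}$ for every $m$.} By construction there are $u\in W$, $a\in V$ and $\rho=\rho_n$ with $n\ge m$ such that $\nabla_i(u_i-\rho\varphi_i)(a)=0$ for all $i$. Given $\varepsilon>0$, choose $0<r\le1$ so that $B=\prod_i\{x_i\mid|x_i-a_i|\le r\}$ lies in $V$ and $|\nabla_i(u_i-\rho\varphi_i)|\le\varepsilon/4$ on $B$. Set
\[
\tilde u_i(x)=u_i(x)-\varepsilon\sqrt{r^2+|x_i-a_i|^2}.
\]
Then $\tilde u\in\mathcal U^1$ and $\|\tilde u-u\|\le\varepsilon(2+\operatorname{diam}\A)$, so $\tilde u\in W$ for small $\varepsilon$.

Let $u'\in\mathcal U^1$ satisfy $\|u'-\tilde u\|<\varepsilon/4$. For $x\in B$ with $|x_i-a_i|=r$,
\[
\ip{\nabla_i(u_i'-\rho\varphi_i)(x)}{x_i-a_i}\le\varepsilon r\Big(\frac14+\frac14-\frac1{\sqrt2}\Big)<0.
\]
By Rosen's theorem, the game with payoffs $u_i'-\rho\varphi_i$ restricted to $B$ has an equilibrium. By the last inequality it lies in $\inte B$, so by concavity it belongs to $E_\rho(\varphi,u')$. Thus $\tilde u\in G_{V,m}$.

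\emph{Step 3: conclusion.} Let $u\in\mathcal R$, and let $p^l\in\Pi(a^l)$ with $a^l\to a^*$ and $p^l\to g_u(a^*)$. The profiles
\[
u_i^l(x)=u_i(x)+\ip{p_i^l-\nabla_iu_i(a^l)}{x_i}
\]
tend to $u$ and satisfy $g_{u^l}(a^l)=p^l$. So $(W,V)$ is active whenever $u\in W$ and $a^*\in V$. By Step~2, $u\in\overline{G_{V,m}}$, and hence $u\in G_{V,m}$ because $u\in\mathcal R$. This holds for all $V\ni a^*$ and all $m$, so $a^*\in P(\varphi,u)$.
\end{proof}

In the scalar setting of \cite{RTE26}, we can treat every utility profile and obtain convergence along all values of $\rho$.

\begin{theorem}\label{th:scalar}
Assume \eqref{eq:H} and $d_i=1$ for all $i$. There is a smooth version $\varphi$ of $\psi$, independent of $(\rho_n)$, with the following property. For every utility profile $u$ and every $a^*\in\inte\LL$ at which no player is satiated,
\[
a^*\in P(\varphi,u)\iff a^*\in\Acc(u)\iff\lim_{\rho\to\infty}\dist\big(a^*,E_\rho(\varphi,u)\big)=0.
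\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:upper}, it suffices to construct $\varphi$ so that the second statement implies the third. For $s\in\{-1,1\}^N$ let
\[
O_s=\{a\in\inte\LL\mid s_i(a_i-b)>0\text{ for all $i$ and all }b\in M_i(a_{-i})\}.
\]
These sets are pairwise disjoint, and they are open because the $\Gamma_i$ are compact.

\emph{Step 1: a system of cubes.} We choose finite sets $Z_k$ and radii $0<r_k\le1/k$ in the order $Z_1,Z_2,r_1,Z_3,r_2,\dots$, with $Z_0=\emptyset$. Each $z\in Z_k$ carries the cubes
\[
B_z=z+[-r_k,r_k]^N,\qquad B_z'=z+[-2r_k,2r_k]^N,
\]
and $i$-blocks $\theta_{i,z}$, defined below once $r_k$ is known.

To choose $Z_k$, take an open neighborhood $W_k$ of $\Gamma$ on which all $\beta_{i,l}$ with $l\le k+1$ vanish, as do all $\theta_{i,z}$ with $z\in Z_l$ and $l\le k-2$. Pick a finite set $Z_k\subset W_k\cap\bigcup_sO_s$ such that, for every $s$, each point of the compact set $\Gamma\cap\overline{O_s}$ is within $1/k$ of $Z_k\cap O_s$. The points are picked one at a time from open sets, so we can arrange that none shares a coordinate with a point picked earlier.

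Once $Z_{k+1}$ is known, take $r_k$ so small that the following hold for each $z\in Z_k\cap O_s$:
\begin{itemize}
\item $B_z'\subset W_k\cap O_s$;
\item on every coordinate axis, the projection of $B_z'$ misses that of $Z_{k+1}$ and those of the other cubes $B'_{z'}$ with $z'\in Z_{k-1}\cup Z_k$.
\end{itemize}
This is possible because the projections of the cubes of stage $k-1$ are closed and miss those of $Z_k$. With $H_\delta$ as in the Appendix, put
\[
\theta_{i,z}(x)=\chi(x_{-i})\,H_{r_k}\big(s_i(x_i-z_i)-r_k\big),
\]
where $\chi\ge0$ is smooth, equals $1$ on $(B_z)_{-i}$ and is supported in $(B_z')_{-i}$. On the support of $\theta_{i,z}$ we have $s_i(x_i-z_i)\ge0$ and $(z_i,x_{-i})\in O_s$. The support therefore misses $\Gamma_i$, so $\theta_{i,z}$ is an $i$-block.

\emph{Step 2: the penalty.} Let $\gamma_{i,k}=k\sum_{z\in Z_k}\theta_{i,z}$, $R_0=1$ and
\[
R_k=2^kR_{k-1}\big(1+\max_i\|\beta_{i,k}+\gamma_{i,k}\|_k\big).
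\]
Define $\varphi$ by \eqref{eq:series}. Let $\rho\in[R_k,R_{k+1}]$ and $z\in Z_k\cap O_s$.

Among the blocks of stages $l\le k+1$, only $\theta_{i,z}$ can be nonzero near $B_z$. For the $\beta_{i,l}$ and for stages $l\le k-2$, this follows from $B_z\subset W_k$. For stages $k-1$, $k$ and $k+1$, it follows from the disjointness of the projections on an axis $j\ne i$. The stages $l\ge k+2$ contribute at most $\sum_{l\ge k+2}2^{-l}\le 2^{-k}$ to $\rho|\nabla_i\varphi_i|$. Hence, for $x\in B_z$,
\begin{equation}\label{eq:faces}
\begin{aligned}
s_i\rho\nabla_i\varphi_i(x)&\le2^{-k}&&\text{if }x_i=z_i-s_ir_k,\\
s_i\rho\nabla_i\varphi_i(x)&\ge k-1&&\text{if }x_i=z_i+s_ir_k.
\end{aligned}
\end{equation}

\emph{Step 3: equilibria in the cubes.} Since player $i$ is not satiated at $a^*$, there is $b_i$ with $u_i(b_i,a^*_{-i})>u_i(a^*)$. Let $s_i$ be the sign of $b_i-a_i^*$. For $a\in\inte\LL$, the set $\partial_iu_i(a)$ is the interval between the one-sided derivatives of $u_i(\cdot,a_{-i})$ at $a_i$. Its elements $p$ satisfy
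\[
p\,(b_i-a_i)\ge u_i(b_i,a_{-i})-u_i(a),\qquad |p|\le\frac{2\max|u_i|}{\dist(a_i,\R\setminus\A_i)}.
\]
So there are a neighborhood $U\subseteq\inte\LL$ of $a^*$ and $c>0$ such that $c\le s_ip\le1/c$ for all $i$, all $a\in U$ and all $p\in\partial_iu_i(a)$. In particular,
\begin{equation}\label{eq:local}
\Omega(u)\cap U=O_s\cap U.
\end{equation}

If $a^*$ is accessible, it follows that $a^*\in\Gamma\cap\overline{O_s}$. Given a large $\rho$, choose $k$ with $\rho\in[R_k,R_{k+1}]$ and then $z\in Z_k\cap O_s$ within $1/k$ of $a^*$. Since $k\to\infty$ with $\rho$, we eventually have $B_z\subset U$, $2^{-k}<c$ and $k-1>1/c$.

The penalized game restricted to $B_z$ has an equilibrium. By \eqref{eq:faces}, a player at either end of her interval gains by moving inward, so this equilibrium lies in $\inte B_z$. By concavity it belongs to $E_\rho(\varphi,u)$. Its distance to $a^*$ is at most $(1+\sqrt N)/k$.
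\end{proof}

\begin{remark}
Equation~\eqref{eq:local} gives a simple test. Suppose that $a^*$ in Theorem~\ref{th:scalar} is a lexicographic equilibrium, and let $F_i(a)=s_ia_i-h_i(s_i,a_{-i})$, so that $F_i(a^*)=0$. Then $a^*$ is accessible exactly when the system $F_1>0,\dots,F_N>0$ has solutions arbitrarily close to $a^*$. If the $F_i$ are differentiable at $a^*$, it suffices, by separation, that $0$ is not in the convex hull of their gradients. If they are affine near $a^*$, this condition is also necessary.
\end{remark}

\section{Example}\label{sec:example}
We take the first Divide-the-Dollar game of \cite[Section~4]{RTE26} and rescale one utility:
\[
\LL=\{a\in[0,1]^2\mid a_1+a_2\le1\},\qquad C_i(a_{-i})=[\delta_i,\,0.9-a_{-i}],\qquad u_1=ca_1,\quad u_2=a_2,
\]
with $(\delta_1,\delta_2)=(0.2,0.3)$ and $c>0$. Write $\sigma=a_1+a_2-0.9$. Every point of $\Sigma=\{a\mid\sigma=0,\ 0.2<a_1<0.6\}$ is a GNE. It is accessible, as one sees by raising both demands slightly. For a differentiable penalty, the equilibria near a point of $\Sigma$ are the nearby solutions of
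\begin{equation}\label{eq:DD}
\rho\nabla_1\psi_1(a)=c,\qquad\rho\nabla_2\psi_2(a)=1.
\end{equation}
They lie in $O=\{a\in(0.2,0.6)\times(0.3,0.7)\mid0<\sigma<0.1\}$, where both derivatives are positive.

The quadratic penalty $\psi_i=\sigma_+^2+(\delta_i-a_i)_+^2$ thus yields no point of $\Sigma$ unless $c=1$. More generally, no differentiable semialgebraic penalty has the property in Theorem~\ref{th:scalar}. For such a penalty, the graph of $\nabla_1\psi_1/\nabla_2\psi_2$ over $O$ is a semialgebraic set $Y$ of dimension two. Hence $\overline Y\setminus Y$ has dimension at most one \cite[Proposition~2.8.13]{BCR98}. By \eqref{eq:DD}, this set contains $(a^*,c)$ whenever $a^*\in\Sigma$ is a penalized solution for the parameter $c$. So, for all but finitely many $c$, only finitely many points of $\Sigma$ are obtained.

An oscillating penalty obtains all of them. Let
\[
\Phi(x,y)=\int_0^{x_+}\exp\Big(-\frac{2+\sin(y\log t)}{t}\Big)\,dt,
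\]
and put
\[
\varphi_1=\Phi(\sigma,a_2)+\Phi(\delta_1-a_1,0),\qquad\varphi_2=\Phi(\sigma,0)+\Phi(\delta_2-a_2,0).
\]
All derivatives of the integrand tend to $0$ as $t\to0$, locally uniformly in $y$, so $\Phi$ is $C^\infty$. For $y\in[0,1]$, the exponent has the positive derivative $(2+\sin(y\log t)-y\cos(y\log t))/t^2$, so $\Phi$ is convex in $x$. Thus $\varphi$ is a penalty. On $O$, system~\eqref{eq:DD} becomes
\[
\sigma=\frac2{\log\rho},\qquad\sin(a_2\log\sigma)=-\sigma\log c.
\]
For large $\rho$, the second equation has a solution $a_2$ in every closed interval of length $2\pi/|\log\sigma|$. Every point of $\Sigma$ is therefore a $\varphi$-penalized solution, for every $c>0$ and every sequence $\rho_n\to\infty$.

\section{Relation to other concepts}\label{sec:relation}
For convex constraints, accessibility can be removed from the statements under a Slater-type condition. We then compare the result with the use of a common penalty.

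\subsection{Generalized Nash equilibrium}
Let $S_i=\{a\mid a_i\in C_i(a_{-i})\}$. Call $a^*\in\inte\LL$ \emph{regular} if for every $i$ there is $b$ with $(b,a^*_{-i})\in\inte S_i$.

\begin{corollary}\label{cor:GNE}
Assume \eqref{eq:H}, and let $S_1,\dots,S_N$ be closed convex sets with a common interior point. In each of the following cases, a regular profile $a^*$ lies in $P(\varphi,u)$ if and only if it is a GNE.
\begin{itemize}
\item[(a)] The penalty $\varphi$ is that of Theorem~\ref{th:generic}, and $u\in\mathcal R$.
\item[(b)] Strategies are scalar, $\varphi$ is the penalty of Theorem~\ref{th:scalar}, and no player is satiated at $a^*$.
\end{itemize}
\end{corollary}
\begin{proof}
By regularity, $M_i=C_i$ near $a^*_{-i}$. The points $b$ with $(b,a^*_{-i})\in\inte S_i$ are dense in $C_i(a^*_{-i})$, so $C_i$ is l.s.c.\ at $a^*_{-i}$. If $a^*\in P(\varphi,u)$, it is thus a GNE by Theorem~\ref{th:secure}.

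Conversely, let $a^*$ be a GNE, so that $a^*\in\Gamma$. Put $g=g_u(a^*)$ in case (a). In case (b), let $g$ be the sign vector $s$ of \eqref{eq:local}. In both cases $g_i$ is normal to $C_i(a^*_{-i})$ at $a_i^*$.

The affine space $\{x\mid x_{-i}=a^*_{-i}\}$ meets $\inte S_i$. Hence the normal cone to its intersection with $S_i$ is the sum of the two normal cones \cite[Corollary~23.8.1]{Roc70}. So there is a normal $v^i$ to $S_i$ at $a^*$ whose $i$-th component is $g_i$. If $a^*$ is on the boundary of $S_i$, let $w^i$ be a nonzero normal to $S_i$ at $a^*$. Otherwise $v^i=0$, and we put $w^i=0$. With $\bar a$ the common interior point and $t>0$ small, define
\[
a^t=a^*+t(a^*-\bar a),\qquad p_i^t=(v^i+tw^i)_i.
\]
If $a^*\in\inte S_i$, then $a^t\in\Gamma_i$ and $p_i^t=0$. Otherwise, for $b\in C_i(a^t_{-i})$,
\[
\ip{p_i^t}{a_i^t-b}=\ip{v^i+tw^i}{a^t-(b,a^t_{-i})}\ge\ip{v^i+tw^i}{a^t-a^*}\ge t^2\ip{w^i}{a^*-\bar a}>0.
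\]
So $p^t\in\Pi(a^t)$, and $p^t\to g$ as $t\to0$. In case (a), this gives $g\in\mathcal K(a^*)$ and Theorem~\ref{th:generic} applies. In case (b), it gives $a^t\in O_s$ for small $t$. Then $a^*$ is accessible by \eqref{eq:local}, and Theorem~\ref{th:scalar} applies.
\end{proof}

\subsection{Variational equilibrium}
Suppose that all $S_i$ equal one closed convex set $S$, that $u\in\mathcal U^1$, and that all players use the same jointly convex $C^1$ penalty $\psi_0$. An equilibrium $a\in\inte\LL$ of the penalized game satisfies $g_u(a)=\rho\nabla\psi_0(a)$. For $x\in S$ we obtain
\[
\ip{g_u(a)}{x-a}\le\rho\big(\psi_0(x)-\psi_0(a)\big)\le0.
\]
Every penalized solution in $S\cap\inte\LL$ therefore solves the variational inequality that defines variational equilibria. This is the familiar selection effect of a common penalty (compare \cite{TLB26}). Under the hypotheses of Corollary~\ref{cor:GNE}, player-specific $C^\infty$ penalties select nothing among the equilibria covered there, although all players share the parameter $\rho$.

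\section{Future Works}
Three questions remain. The first is whether Theorems~\ref{th:generic} and~\ref{th:scalar} extend to the boundary of $\LL$, where differentiable penalties that are not soft also deserve study. The second is whether the residual set in Theorem~\ref{th:generic} can be replaced by almost every linear perturbation of a given utility profile. The third concerns speed. In Section~\ref{sec:example}, the equilibria are spaced at distances of order $1/\log\log\rho$, and we do not know the best rate that one smooth penalty can achieve for all $c$.

\appendix
\section*{Appendix}
\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
$\LL$, $L_i$, $D_i$ & coupled constraint, its sections, and their domain\\
$C_i$, $S_i$ & individual constraint of player $i$ and its graph\\
$M_i$, $h_i$ & penalty minimizers and their support function\\
$\Gamma_i$, $\Gamma$ & graph of $M_i$, and intersection of these graphs\\
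$E_\rho(\psi,u)$, $P(\psi,u)$ & equilibria of the penalized game, and penalized solutions\\
$\partial_iu_i$, $g_u$ & supergradients relative to $L_i$, and vector of own gradients\\
$\Pi(a)$, $\mathcal K(a)$ & admissible penalty gradients and their limits\\
$\Omega(u)$ & profiles at which $\partial_iu_i$ meets $\Pi_i$ for all $i$\\
$\Acc(u)$ & accessible profiles\\
$x_+$ & $\max\{x,0\}$\\
\bottomrule
\end{tabular}
\caption{Notations}\label{tab:notation}
\end{table}

For $\delta>0$, fix a convex $C^\infty$ function $H_\delta:\R\to[0,\infty)$ that vanishes on $(-\infty,-\delta]$ and has $H_\delta'(0)=1$. It can be obtained by integrating twice a smooth probability density supported in $(-\delta,0)$. Note that $H_\delta(0)>0$.

\begin{lemma}\label{lem:blocks}
Assume \eqref{eq:H}.
\begin{itemize}
\item[(a)] Let $a\in\R^d\setminus\Gamma_i$, and let $p$ satisfy $\ip{p}{a_i-b}>0$ whenever $(b,a_{-i})\in\Gamma_i$. There are $\eta>0$ and $i$-blocks $\theta^q$, for $|q-p|\le\eta$, that vanish on a common neighborhood of $\Gamma_i$ and satisfy $\theta^q(a)>0$ and $\nabla_i\theta^q(a)=q$. Moreover, $\theta^q(x)$ is $C^\infty$ in $(q,x)$.
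\item[(b)] There are $C^\infty$ functions $\mu_i$ of $a_{-i}$ and $i$-blocks $\beta_{i,k}$ with the following property. Whenever $i$-blocks $\gamma_{i,k}$ and numbers $R_k>0$ satisfy $\|\beta_{i,k}+\gamma_{i,k}\|_k\le2^{-k}R_k$ for all $i$ and $k$, the series \eqref{eq:series} converges locally uniformly with all its derivatives and defines a smooth version of $\psi$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) There are $\delta,\eta>0$ and a closed ball $V$ around $a_{-i}$ such that
\[
\ip{p}{x_i-a_i}+\eta|x_i-a_i|<-\delta\qquad\text{for all }x\in\Gamma_i\text{ with }x_{-i}\in V.
\]
Otherwise, letting $\delta$, $\eta$ and the radius tend to $0$, compactness would give $(b,a_{-i})\in\Gamma_i$ with $\ip{p}{b-a_i}\ge0$. Take a smooth $\chi\ge0$ supported in $V$ with $\chi(a_{-i})=1$, and put
\[
\theta^q(x)=\chi(x_{-i})\,H_\delta\big(\ip{q}{x_i-a_i}\big).
\]
For $|q-p|\le\eta$, the support of $\theta^q$ lies in the closed set
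\[
\{x\mid x_{-i}\in V,\ \ip{p}{x_i-a_i}+\eta|x_i-a_i|\ge-\delta\},
\]
which misses $\Gamma_i$. The other properties follow from the formula.

(b) Every $a\notin\Gamma_i$ admits a vector $p$ as in (a), because the section of $\Gamma_i$ at $a_{-i}$ is empty or compact and convex. So the open sets $\{f>0\}$, with $f$ an $i$-block, cover $\R^d\setminus\Gamma_i$. Let $(\beta_{i,k})_{k\ge1}$ give a countable subcover.

The set $\{y\mid C_i(y)\ne\emptyset\}$ is the projection of $\{\psi_i=0\}$, so it is compact. Like any closed subset of a Euclidean space, it is the zero set of a $C^\infty$ function $\mu_i\ge0$.

The bound on $\|\cdot\|_k$ gives the stated convergence. Hence $\varphi_i$ is $C^\infty$ and convex in $a_i$. The function $\varphi_i-\mu_i$ is nonnegative on $\R^d$ and vanishes exactly on $\Gamma_i$. Therefore $\nabla_i\varphi_i=0$ on $\Gamma_i$, and for $y\in D_i$ the minimizers of $\varphi_i(\cdot,y)$ over $L_i(y)$ form the set $M_i(y)$. Finally, $\varphi_i(a)=0$ if and only if $a\in\Gamma_i$ and $C_i(a_{-i})\ne\emptyset$. This is equivalent to $a_i\in\overline{C_i(a_{-i})}$, which is~\eqref{eq:zero}.
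\end{proof}

\end{document}
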